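# One, Two or Many Multipliers: Turning Levels in Scalar Autonomous Isoperimetric Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Becerril and Rosenblueth derived a second-order necessary condition for isoperimetric problems under a normality assumption which makes the Lagrange multiplier unique. We study how far that assumption can be removed for global solutions of autonomous problems with one unknown function. With any finite number of constraints, and without normality or convexity, a solution minimizes a Fritz John Lagrangian among all arcs with the same endpoints and the same range. Suppose, further, that the solution has nonzero slope at any endpoint where it attains its maximum or minimum. If neither extreme value is attained in the interior of the interval, one multiplier gives the second-order condition on the whole critical cone. If exactly one is, two multipliers suffice, and two may be needed. If both are, arbitrarily many may be needed. The lower bounds hold for weakly normal problems with polynomial integrands solved by $\sin t$.

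**Keywords** Isoperimetric constraints · Second-order conditions · Normality · Nonunique multipliers · Hidden convexity

**Mathematics Subject Classification** 49K05 · 49K15

## 1 Introduction

This paper concerns the number of Lagrange multipliers needed to express second-order necessary conditions under isoperimetric inequality and equality constraints. Becerril and Rosenblueth [1] showed that one is enough if the solution is normal relative to a certain subset $S_1$ of the admissible set $S$. This improved the classical theorem [2], which requires independent first variations. Like its finite-dimensional counterpart [3], their assumption implies that the multiplier is unique.

The example in [1] has one unknown function, and its integrands do not depend on time. The same is true of the two classical applications mentioned there, Dido's problem and the hanging rope, when the curves are written as graphs. We show that in this class the shape of the solution can take the place of assumptions on the constraints, and we construct examples which mark where this stops being true.

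Let us describe what is known when the multiplier is not unique. Each critical direction satisfies the second-order inequality for some multiplier, which may depend on the direction [4]. Arutyunov [5] obtains a multiplier whose second variation is nonnegative on a subspace of codimension bounded by the number of constraints. In nonlinear programming, the examples of Arutyunov [6] and Anitescu [7] show that weak normality (the Mangasarian–Fromovitz condition) does not provide a single multiplier for all critical directions. Positive results restrict the dimension, the number of active constraints or the set of multipliers [8], or impose Abadie-type or rank conditions; see [9] and the recent work [10]. Our upper bounds use no such assumptions and do not depend on the number of constraints.

The upper bounds rest on a convexity property. For monotone arcs, it is classical to take the state as independent variable and apply Lyapunov's theorem (see [11] for Lyapunov-type problems, and [12] for monotonicity in autonomous problems without isoperimetric constraints). In general, integral constraints can create a gap between a variational problem and its convex relaxation [13]. We show that, in the scalar autonomous case, convexity is restored by fixing two numbers, the maximum and the minimum of the arc. The lower bounds show that these two numbers can carry a configuration of quadratic forms in the plane of the kind used in [6, 7].

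Section 2 states the problem and the results. Section 3 proves the convexity property and the necessary conditions. Section 4 contains the examples.

## 2 The Problem and Main Results

Let $T=[t_0,t_1]$, let $\xi_0,\xi_1,b_0,\dots,b_q\in\mathbb R$, and let $L_0,\dots,L_q:\mathbb R^2\to\mathbb R$ be $C^2$. An *arc* is a piecewise $C^1$ function $x:T\to\mathbb R$, and $\|x\|=\sup(x^2+\dot x^2)^{1/2}$ is its *weak norm*. Write $X_e$ for the arcs with $x(t_i)=\xi_i$ and $Y$ for those with $x(t_i)=0$ $(i=0,1)$. Put

$$I_\gamma(x)=b_\gamma+\int_T L_\gamma(x(t),\dot x(t))\,dt,\qquad \mathbf I=(I_0,\dots,I_q).$$

With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, problem (P) is to minimize $I_0$ on

$$S=\{x\in X_e: I_\alpha(x)\le0\ (\alpha\in R),\ I_\beta(x)=0\ (\beta\in Q)\}.$$

As in [1], a *solution* is a global minimizer. First and second variations are denoted by primes, so that

$$\mathbf I(x_0+y)=\mathbf I(x_0)+\mathbf I'(x_0;y)+\tfrac12\mathbf I''(x_0;y)+o(\|y\|^2).\tag{1}$$

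### 2.1 Multipliers and Normality

Let $x_0\in S$. For $\lambda\in\mathbb R^{q+1}$, put $J_\lambda=\sum_0^q\lambda_\gamma I_\gamma$. We call $\lambda\neq0$ a *multiplier* if

i. $\lambda_0\ge0$, $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0)=0$ $(\alpha\in R)$;

ii. $J_\lambda'(x_0;y)=0$ for all $y\in Y$.

The arc $x_0$ is *normal relative to $S$*, or *weakly normal*, if every multiplier has $\lambda_0>0$. In that case all the multipliers below can be taken with $\lambda_0=1$.

Let $A=\{0\}\cup\{\alpha\in R:I_\alpha(x_0)=0\}$. The *critical cone* and the *critical subspace* are

$$\mathcal C=\{y\in Y: I'_\alpha(x_0;y)\le0\ (\alpha\in A),\ I'_\beta(x_0;y)=0\ (\beta\in Q)\},\qquad \mathcal N=\mathcal C\cap(-\mathcal C).$$

If $\lambda$ is a multiplier with $\lambda_0=1$, then (i) and (ii) show that $\mathcal C$ is the cone $\mathcal R_{S_1}(x_0)$ of [1], where $S_1=\{x\in S:J_\lambda(x)=I_0(x)\}$. Normality *relative to $S_1$* means that there is no nonzero $\mu\in\mathbb R^q$ with $\sum_1^q\mu_\gamma I'_\gamma(x_0;\cdot)=0$ on $Y$ and with $\mu_\alpha\ge0$, $\mu_\alpha I_\alpha(x_0)=0$ whenever $\alpha\in R$ and $\lambda_\alpha=0$.

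**Theorem 2.1** ([1, Theorem 2.4]) *Let $x_0$ solve (P) and let $\lambda$ be a multiplier with $\lambda_0=1$. If $x_0$ is normal relative to $S_1$, then $J_\lambda''(x_0;\cdot)\ge0$ on $\mathcal C$.*

Under weak normality, the multiplier can no longer be prescribed. Take $T=[0,1]$, $\xi_0=0$, $\xi_1=1$, $I_0(x)=\int x\,dt-\frac12$ and $G(x)=\int(\dot x-1)^2dt$, with constraints $\pm G-I_0\le0$. Then $x_0(t)=t$ is a weakly normal solution, and one of its multipliers gives $J_\lambda=-G$. We therefore ask how many well-chosen multipliers are needed.

**Definition 2.1** Let $\nu(x_0)$ be the least size of a set of multipliers such that every $y\in\mathcal C$ satisfies $J''_\lambda(x_0;y)\ge0$ for some $\lambda$ in the set.

Thus $\nu(x_0)=1$ means that the conclusion of Theorem 2.1 holds for some multiplier.

### 2.2 Range and Turning Levels

Our first result applies to every solution.

**Theorem 2.2** *If $x_0$ solves (P), there is a multiplier $\lambda$ such that*

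$$J_\lambda(x_0)\le J_\lambda(x)\quad\text{for all }x\in X_e\text{ with }x(T)=x_0(T).\tag{2}$$

The arcs in (2) need not be admissible or close to $x_0$. We call a multiplier satisfying (2) *minimizing*.

**Definition 2.2** Let $x_0(T)=[m,M]$. We say that $x_0$ is *transversal* if $\dot x_0(t_i)\ne0$ whenever $x_0(t_i)\in\{m,M\}$ $(i=0,1)$. For such an arc, put

$$T_+=\{t\in(t_0,t_1):x_0(t)=M\},\qquad T_-=\{t\in(t_0,t_1):x_0(t)=m\},$$

and $E=\{e\in\{+,-\}:T_e\ne\emptyset\}$. The *number of turning levels* of $x_0$ is $\kappa=|E|\in\{0,1,2\}$.

By transversality, $m<M$ and the sets $T_\pm$ are compact. Define $\sigma:Y\to\mathbb R^E$ by

$$\sigma_+(y)=\max_{T_+}y,\qquad \sigma_-(y)=\min_{T_-}y,$$

keeping only the components in $E$. If $E=\emptyset$, then $\sigma\equiv0$. A transversal arc may have corners, constant pieces and infinitely many local extrema.

**Theorem 2.3** *Let $x_0$ be a transversal solution of (P).*

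a. *Every minimizing multiplier satisfies $J''_\lambda(x_0;y)\ge0$ for all $y\in Y$ with $\sigma(y)=0$.*

b. *For each $\zeta\in\mathbb R^E$, there is a minimizing multiplier such that $J''_\lambda(x_0;y)\ge0$ for all $y\in\mathcal C$ with $\sigma(y)\in[0,\infty)\zeta$.*

Recall that the *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Theorem 2.4** *Let $x_0$ be a transversal solution of (P) with $\kappa$ turning levels.*

a. *If $\kappa=0$, then $\nu(x_0)=1$, and some multiplier satisfies $J''_\lambda(x_0;\cdot)\ge0$ on all of $Y$.*

b. *If $\kappa=1$, then $\nu(x_0)\le2$.*

c. *If $T_+$ and $T_-$ have at most one point each, there is a multiplier for which $J''_\lambda(x_0;\cdot)$ has index at most $\kappa$ on $Y$ and at most $\max\{\kappa-1,0\}$ on $\mathcal N$.*

This follows directly from Theorem 2.3. Part (a) is the case $\sigma\equiv0$, and for (b) we use $\zeta=1$ and $\zeta=-1$. In (c), the map $\sigma$ is linear. Choose $\zeta\in\sigma(\mathcal N)$, nonzero if possible. The resulting form is nonnegative on $\ker\sigma$ and, being even, on $\{y\in\mathcal N:\sigma(y)\in\mathbb R\zeta\}$. These subspaces have codimension at most $\kappa$ in $Y$ and at most $\max\{\kappa-1,0\}$ in $\mathcal N$, respectively.

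The bounds on $\nu$ and on the index on $\mathcal N$ are best possible, even for weakly normal solutions.

**Theorem 2.5** *In each of the following cases, there is a problem (P) with polynomial integrands for which $x_0(t)=\sin t$ is a transversal, weakly normal solution, and every multiplier satisfies the strengthened Legendre condition.*

a. *$T=[0,\pi]$, $\kappa=1$, there are four inequality constraints, and $\nu(x_0)=2$.*

b. *$T=[0,2\pi]$, $\kappa=2$, the number $r\ge3$ of inequality constraints is arbitrary, and $\nu(x_0)=r$. Moreover, for every multiplier, $J''_\lambda(x_0;\cdot)$ takes negative values on $\mathcal N$.*

These problems also have finitely many equality constraints, whose number we do not estimate.

## 3 Convexity, Range and Multipliers

We use the following theorem of Stromquist and Woodall [14]. Given finitely many nonatomic probability measures on a compact interval $\Delta$, and $\theta\in[0,1]$, some finite union of intervals $\Gamma\subset\Delta$ has measure $\theta$ for all of them. Applied to the normalized positive and negative parts of the components of an integrable function $g:\Delta\to\mathbb R^d$, it gives such a set with $\int_\Gamma g=\theta\int_\Delta g$.

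For a nondegenerate compact interval $\Delta$, let $P(\Delta)$ be the set of polygonal (piecewise affine) arcs in $X_e$ with range $\Delta$.

**Lemma 3.1** *The set $\mathbf I(P(\Delta))$ is convex.*

*Proof* Let $x_1,x_2\in P(\Delta)$, $0<\theta<1$, and $\ell=(1,L_0,\dots,L_q)$. By the *weight* of an affine piece $x$ of an arc we mean the integral of $\ell(x,\dot x)$ over its time interval. The weight is unchanged by translation in time, and its first component is the duration. For every $s\in\Delta$ which is not the height of a vertex, put

$$g_i(s)=\sum_{t:\,x_i(t)=s}\frac{\ell(s,\dot x_i(t))}{|\dot x_i(t)|}\qquad(i=1,2).$$

These functions are bounded and piecewise continuous. Applying the theorem above to $g_1-g_2$, we find a finite union of intervals $\Gamma$ with

$$\int_\Gamma g_1+\int_{\Delta\setminus\Gamma}g_2=\theta\int_\Delta g_1+(1-\theta)\int_\Delta g_2.\tag{3}$$

We form a directed multigraph. Its nodes are the heights of the vertices of $x_1$ and $x_2$, including $\xi_0$ and $\xi_1$, and the endpoints of the intervals of $\Gamma$. They divide $\Delta$ into open cells. For a cell contained in $\Gamma$, take as edges all the affine pieces by which $x_1$ crosses it. For any other cell, use $x_2$. Add as loops the constant pieces of $x_1$ and $x_2$, with durations multiplied by $\theta$ and $1-\theta$, respectively. By (3), the total weight of the edges is

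$$\theta\int_T\ell(x_1,\dot x_1)\,dt+(1-\theta)\int_T\ell(x_2,\dot x_2)\,dt.\tag{4}$$

Both arcs have range $\Delta$, so every cell is crossed and the graph is connected. The number of upward minus downward crossings of a cell depends only on $\xi_0$ and $\xi_1$, so it is the same for the two arcs. Hence the out-degree minus the in-degree of each node is what it would be for $x_1$ alone. It is $1$ at $\xi_0$, $-1$ at $\xi_1$ and $0$ elsewhere, or $0$ everywhere if $\xi_0=\xi_1$.

By Euler's theorem, some trail from $\xi_0$ to $\xi_1$ uses each edge exactly once. Concatenate the pieces in that order, starting at time $t_0$. By (4), the resulting arc $x$ ends at time $t_1$, belongs to $P(\Delta)$, and satisfies $\mathbf I(x)=\theta\mathbf I(x_1)+(1-\theta)\mathbf I(x_2)$. □

The next lemma allows us to give nearby arcs exactly the same range.

**Lemma 3.2** *Let $x_0\in X_e$ be transversal. For $e\in E$, there are polygonal arcs $\eta_e\in Y$ and functionals $\varphi_e$, Lipschitz in the uniform norm, such that:*

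a. *$\varphi_e(x+\sum_{f\in E}\delta_f\eta_f)=\varphi_e(x)+\delta_e$ for all arcs $x$ and all $\delta\in\mathbb R^E$;*

b. *$\varphi_e(x_0+\epsilon y)=\varphi_e(x_0)+\epsilon\sigma_e(y)+o(\epsilon)$ as $\epsilon\downarrow0$, for each $y\in Y$;*

c. *two arcs of $X_e$ sufficiently close to $x_0$ in the weak norm have the same range if each $\varphi_e$ takes the same value on them.*

*Proof* Choose disjoint compact neighborhoods $U_e\subset(t_0,t_1)$ of the sets $T_e$, each a finite union of intervals. Let $\eta_e$ equal $1$ on $U_e$ and vanish on the other neighborhood, if there is one. Put $\varphi_+(x)=\max_{U_+}x$ and $\varphi_-(x)=\min_{U_-}x$. Then (a) is clear, and (b) is the usual formula for the directional derivative of a maximum.

For (c), we claim that every $x\in X_e$ near $x_0$ satisfies

$$\max_Tx=\max\{\xi_0,\xi_1,\varphi_+(x)\},$$

with the last term omitted if $+\notin E$. The right-hand side is close to $M$. On a fixed neighborhood of an endpoint where $x_0=M$, the derivative $\dot x$ has the same strict sign as $\dot x_0$, so $x$ does not exceed its endpoint value there. Outside these neighborhoods and $U_+$, the arc $x_0$ stays a positive distance below $M$. This proves the claim. The minimum is treated in the same way. □

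We now combine separation with Brouwer's theorem, as is usual for smooth-convex problems [11]. The corrections which equalize the ranges are only $o(\epsilon)$, and so could affect the terms of order $\epsilon^2$. We choose them so that their first variations cancel.

**Proposition 3.1** *Let $x_0$ be a nonconstant solution of (P). Let $K=\{0\}$ or, if $x_0$ is transversal, let $K$ be a nonempty set of the form $\{y\in\mathcal C:\sigma(y)=\zeta\}$. Then some minimizing multiplier satisfies $J''_\lambda(x_0;\cdot)\ge0$ on $K$.*

*Proof* Let $\Delta=x_0(T)=[m,M]$, and let $P^*$ consist of the arcs in $P(\Delta)$ which take both values $m$ and $M$ at interior vertices (redundant vertices are allowed).

For any $x\in X_e$ with range $\Delta$, the vector $\mathbf I(x)$ lies in the closure of $\mathbf I(P^*)$. To see this, interpolate $x$ on a fine partition containing its corners, a maximum point and a minimum point. Then compress time slightly and add short constant pieces at both ends.

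Let $x\in P^*$, and let $\Delta'=[m',M']$ be close to $\Delta$ and contain $\xi_0,\xi_1$. Moving the interior vertices at heights $m,M$ to heights $m',M'$ gives an arc $x[\Delta']\in P(\Delta')$. It depends continuously on $\Delta'$ in the weak norm, and $x[\Delta]=x$.

Let $B$ be the convex set of all finite sums

$$\tfrac12\sum_i\theta_i\mathbf I''(x_0;y_i)+\mathbf I'(x_0;z)+\sum_j\tau_j\big(\mathbf I(x_j)-\mathbf I(x_0)\big),\tag{5}$$

where $y_i\in K$, $z\in Y$, $x_j\in P^*$, $\theta_i,\tau_j\ge0$ and $\sum_i\theta_i=1$. Put

$$Z=\{c\in\mathbb R^{q+1}:c_\alpha<0\ (\alpha\in A),\ c_\beta=0\ (\beta\in Q)\}.$$

Suppose first that $0$ is not an interior point of $B-Z$. Then some $\lambda\ne0$ is nonnegative on $B$ and nonpositive on the cone $Z$. The second property gives (i). Since $z$ and the $\tau_j$ in (5) are arbitrary, the first gives (ii), the inequality $J_\lambda\ge J_\lambda(x_0)$ on $P^*$, and $J''_\lambda(x_0;\cdot)\ge0$ on $K$. The closure property above then gives (2).

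It remains to rule out $0\in\operatorname{int}(B-Z)$. In that case, for some $\rho>0$, the set $B$ meets $Z$ and each of the sets $Z\pm\rho\mathbf e_\beta$ $(\beta\in Q)$, where $\mathbf e_\beta$ is a coordinate vector. Choose a point in each intersection. Let $D$ be the closed unit ball of the $\ell^1$ norm in $\mathbb R^Q$, which is a point if $Q=\emptyset$. For $w\in D$, combine the chosen points with coefficients $1-|w|_1$, $w_\beta^+$ and $w_\beta^-$. We obtain $b(w)\in B$ with

$$b_\beta(w)=\rho w_\beta\quad(\beta\in Q),\qquad b_\alpha(w)\le-\rho'\quad(\alpha\in A),\tag{6}$$

for some $\rho'>0$. The vector $b(w)$ has the form (5) with fixed finite families $y_i$ and $x_j$. The quantities $\theta_i,\tau_j,z$ are continuous in $w$, and $z$ stays in a finite-dimensional space. All estimates below are uniform in $w$.

For small $\epsilon>0$, choose a partition of $T$, independent of $w$ and containing all the relevant corners, so fine that the polygonal interpolant $p_i$ of $x_0+\epsilon y_i+\epsilon^2z$ is within $\epsilon^3$ of it in the weak norm. If $K=\{0\}$, we use the single variation $y_1=0$ and set $\hat p_1=p_1$. Otherwise, set

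$$\delta_{ie}=\sum_k\theta_k\varphi_e(p_k)-\varphi_e(p_i),\qquad \hat p_i=p_i+\sum_{e\in E}\delta_{ie}\eta_e .$$

Since $\sigma(y_i)=\zeta$ for every $i$, Lemma 3.2(b) and the definition give

$$\delta_{ie}=o(\epsilon),\qquad \sum_i\theta_i\delta_{ie}=0.\tag{7}$$

By Lemma 3.2(a) and (c), the arcs $\hat p_i$ have a common range $\Delta'$. In both cases, $\Delta'$ is continuous in $w$ and tends to $\Delta$ as $\epsilon\to0$. By Lemma 3.1, the vector

$$v(w)=\Big(1-\epsilon^2\sum_j\tau_j\Big)\sum_i\theta_i\mathbf I(\hat p_i)+\epsilon^2\sum_j\tau_j\mathbf I(x_j[\Delta'])$$

belongs to $\mathbf I(X_e)$. It is continuous in $w$ and, by (1) and (7),

$$v(w)=\mathbf I(x_0)+\epsilon\sum_i\theta_i\mathbf I'(x_0;y_i)+\epsilon^2b(w)+o(\epsilon^2).$$

Since $y_i\in\mathcal C$, (6) shows that, for small $\epsilon$, we have $v_0(w)<I_0(x_0)$ and $v_\alpha(w)<0$ for all $\alpha\in R$, active or not. It also gives $v_\beta(w)=\rho\epsilon^2(w_\beta+o(1))$ for $\beta\in Q$. Hence

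$$w\mapsto w-(\rho\epsilon^2)^{-1}(v_\beta(w))_{\beta\in Q}$$

maps $D$ continuously into itself. At a fixed point, all the $v_\beta$ vanish. Then $v(w)=\mathbf I(x)$ for an admissible arc $x$ with $I_0(x)<I_0(x_0)$, a contradiction. □

*Proof of Theorem 2.2* If $x_0$ is nonconstant, take $K=\{0\}$ in Proposition 3.1. A constant arc is the only arc with its range, and then the assertion is just the existence of a multiplier, which is the classical rule [1, Theorem 2.3]. □

*Proof of Theorem 2.3* Let $\lambda$ be minimizing and let $\sigma(y)=0$. By Lemma 3.2, for small $\epsilon>0$, the arc

$$x_\epsilon=x_0+\epsilon y-\sum_{e\in E}\big(\varphi_e(x_0+\epsilon y)-\varphi_e(x_0)\big)\eta_e=x_0+\epsilon y+o(\epsilon)$$

has the same range as $x_0$. By (1), (2) and (ii),

$$0\le J_\lambda(x_\epsilon)-J_\lambda(x_0)=\tfrac12\epsilon^2J''_\lambda(x_0;y)+o(\epsilon^2).$$

This proves (a). For (b), apply Proposition 3.1 to $\{y\in\mathcal C:\sigma(y)=\zeta\}$, or to $\{0\}$ if that set is empty. The conclusion follows from (a) and the positive homogeneity of $\sigma$. □

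## 4 Examples and Applications

In this section, $\kappa\in\{1,2\}$, $T=[0,\kappa\pi]$, $\xi_0=\xi_1=0$ and $x_0(t)=\sin t$. This arc is transversal and has $\kappa$ turning levels. Its range $\Delta$ is $[0,1]$ or $[-1,1]$. Let $H=H^1_0(T)$, with $|y|_H^2=\int_T\dot y^2dt$.

For polynomials $a$ and $f$, define

$$G_a(x)=\int_Ta(x)(\dot x^2+1-x^2)\,dt-c_a,\qquad F_f(x)=\int_T\big(f(x)-f(x_0)\big)\,dt,$$

where the constant $c_a$ makes $G_a(x_0)=0$. These functionals are smooth on $H$ and invariant under the reversal $x^*(t)=x(\kappa\pi-t)$. For every $a$ and every $y\in H$,

$$G_a'(x_0;y)=\int_T\frac d{dt}\big(2a(x_0)\,y\cos t\big)dt=0,$$

and an integration by parts gives

$$\Omega_a(y):=\tfrac12G_a''(x_0;y)=\int_T\Big\{a(x_0)\dot y^2-\big(a(x_0)+x_0a'(x_0)\big)y^2\Big\}dt.\tag{8}$$

If $y\in H$ vanishes at each zero $\tau$ of $\cos t$, then $y(t)^2=o(|t-\tau|)$ by the Cauchy–Schwarz inequality. Adding the derivative of $a(x_0)y^2\tan t$ to the integrand therefore gives the Picone identity

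$$\Omega_a(y)=\int_Ta(x_0)(\dot y+y\tan t)^2dt.\tag{9}$$

Give the polynomials the inner product $\langle u,v\rangle=\int_Tu(x_0)v(x_0)\,dt$. Let $V$ be a finite-dimensional space of polynomials vanishing at $0$, and let $V^\perp$ be the space of polynomials orthogonal to it. Choose polynomials $f_1,f_2,\dots$ whose derivatives form an algebraic basis of $V^\perp$. Let $g_1,\dots,g_l$ $(l\ge0)$ be polynomials whose derivatives are linearly independent elements of $V$, and put

$$W=\{u\in V:\langle g_j',u\rangle\le0\ (j=1,\dots,l)\}.$$

The following result turns an inequality on this finite-dimensional cone into a global statement.

**Proposition 4.1** *Let $a_1,\dots,a_k$ be polynomials, positive on $\mathbb R$, such that*

$$\max_\alpha\Omega_{a_\alpha}(u\circ x_0)>0\qquad(u\in W,\ u\neq0).\tag{10}$$

*Then, for large $N$, the arcs $x_0$ and $x_0^*$ are the only solutions in $H$ of*

$$G_{a_\alpha}(x)\le0\ (\alpha\le k),\qquad F_{g_j}(x)\le0\ (j\le l),\qquad F_{f_i}(x)=0\ (i\le N).\tag{11}$$

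*Proof* Suppose that, for every $N$, (11) has a solution $x_N\notin\{x_0,x_0^*\}$. Write $a=a_1$.

*Step 1: compactness.* The space $V^\perp$ contains polynomials of every sufficiently large degree. Hence some linear combination $f$ of the $f_i$ has even degree greater than $\deg a+2$ and positive leading coefficient. Then $a(s)(s^2-1)-f(s)$ is bounded above on $\mathbb R$. For large $N$ we have $F_f(x_N)=0$ and $G_a(x_N)\le0$, so $\int a(x_N)\dot x_N^2dt$ is bounded. Since $\inf a>0$, a subsequence converges weakly in $H$ and uniformly to some $x$. Moreover, $F_{f_i}(x)=0$ for all $i$.

*Step 2: the range of $x$ is $\Delta$.* The linear functional $f\mapsto F_f(x)$ vanishes whenever $f'\in V^\perp$. Hence there is $u\in V$ with

$$\int_Tf(x)\,dt=\int_T\big\{f(x_0)+f'(x_0)u(x_0)\big\}dt\tag{12}$$

for all polynomials $f$ and, by approximation, for all $f\in C^1(\mathbb R)$. The choice $f(s)=\operatorname{dist}(s,\Delta)^2$ gives $x(T)\subset\Delta$.

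The image of $dt$ under $x_0$ has density $\omega(s)=2(1-s^2)^{-1/2}$ on $\Delta$. If $x(T)$ missed an open subinterval of $\Delta$, then (12) would give $\omega=(u\omega)'$ there, that is,

$$(1-s^2)u'(s)+su(s)=1-s^2.$$

This is impossible: the left-hand side has degree at most $1$ if $\deg u\le1$, and degree $\deg u+1\ge3$ otherwise. Thus $x(T)=\Delta$.

*Step 3: the limit is $x_0$ or $x_0^*$.* Let $\Phi'(s)=2a(s)\sqrt{1-s^2}$ on $\Delta$. Completing the square,

$$G_a(x)=\int_Ta(x)\Big(|\dot x|-\sqrt{1-x^2}\Big)^2dt+\Big\{\int_T\Big|\frac d{dt}\Phi(x)\Big|dt-2|\Phi(\Delta)|\Big\}.$$

The term in braces is nonnegative, because $\Phi\circ x$ is a closed path covering the interval $\Phi(\Delta)$. On the other hand, weak and uniform convergence give

$$0\ge G_a(x_N)=G_a(x)+\int_Ta(x)(\dot x_N-\dot x)^2dt+o(1).$$

Therefore $x_N\to x$ in $H$, and $|\dot x|=\sqrt{1-x^2}$ almost everywhere. It follows that $\arcsin x$ is $1$-Lipschitz. This function starts and ends at $0$ and covers $\arcsin\Delta$, an interval of length $\kappa\pi/2$, in time $\kappa\pi$. This forces $x=x_0$ or $x=x_0^*$. Reversing time if necessary, we assume $x=x_0$.

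*Step 4: the second variation.* Let $y_N=(x_N-x_0)/|x_N-x_0|_H$. Along a subsequence, $y_N$ converges weakly and uniformly to some $y\in H$. From (11),

$$\int_Tf_i'(x_0)y\,dt=0\quad(i\ge1),\qquad\int_Tg_j'(x_0)y\,dt\le0\quad(j\le l).\tag{13}$$

Taylor's formula in $H$ gives, for each $\alpha$,

$$\Omega_{a_\alpha}(y)+\int_Ta_\alpha(x_0)(\dot y_N-\dot y)^2dt\le o(1).$$

Hence $\Omega_{a_\alpha}(y)\le0$ for all $\alpha$. Since $|y_N|_H=1$, the same inequality shows that $y\ne0$.

Split $y$ into its even and odd parts under $t\mapsto\pi-t$, extending $y$ periodically when $\kappa=2$. The even part is $u\circ x_0$ for a continuous function $u$ on $\Delta$. The odd part $\tilde y$ vanishes at the zeros of $\cos t$ and contributes nothing to (13). Thus $u$ is orthogonal to $V^\perp$. By density of the polynomials, $u\in V$, and then (13) gives $u\in W$. In particular, $u(0)=0$, so $\tilde y\in H$. By symmetry and (9),

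$$0\ge\Omega_{a_\alpha}(y)=\Omega_{a_\alpha}(u\circ x_0)+\Omega_{a_\alpha}(\tilde y)\ge\Omega_{a_\alpha}(u\circ x_0)\qquad(\alpha\le k).$$

Now (10) gives $u=0$. By (9), $y=\tilde y$ is a constant multiple of $\cos t$ on each interval where $\cos t\neq0$. The boundary conditions make it vanish on $[0,\pi/2]$ and $[\kappa\pi-\pi/2,\kappa\pi]$. Being odd, it then vanishes on $T$, a contradiction. □

For such an $N$, consider the problem of minimizing $I_0=F_{f_{N+1}}$ subject to

$$G_{a_\alpha}-I_0\le0\ (\alpha\le k),\qquad F_{g_j}\le0\ (j\le l),\qquad F_{f_i}=0\ (i\le N).\tag{14}$$

Its integrands are autonomous polynomials. An admissible arc with $I_0\le0$ satisfies (11), so $x_0$ is a solution.

At $x_0$, the first variations of $F_{f_1},\dots,F_{f_{N+1}},F_{g_1},\dots,F_{g_l}$ are linearly independent on $Y$, and those of the $G_{a_\alpha}$ vanish. Hence the multipliers are exactly the nonzero vectors with $\lambda_1,\dots,\lambda_k\ge0$, $\lambda_0=\sum_1^k\lambda_\alpha$, and all other components zero. In particular, $x_0$ is weakly normal. With $\lambda_0=1$,

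$$J_\lambda=\sum_1^k\lambda_\alpha G_{a_\alpha},\qquad \tfrac12J''_\lambda(x_0;\cdot)=\sum_1^k\lambda_\alpha\Omega_{a_\alpha},\qquad\sum_1^k\lambda_\alpha=1.\tag{15}$$

The strengthened Legendre condition holds because $\sum\lambda_\alpha a_\alpha>0$. Finally, $u\circ x_0\in\mathcal C$ for $u\in W$, and $u\circ x_0\in\mathcal N$ for all $u\in V$ if $l=0$.

It remains to choose $V$, $W$ and the $a_\alpha$. For even $n$, let $m_n$ be the mean of $\sin^nt$, so that $m_2,\dots,m_{10}$ are $\frac12,\frac38,\frac5{16},\frac{35}{128},\frac{63}{256}$. For $a(s)=s^h$, formula (8) shows that the bilinear form of $\Omega_a/(\kappa\pi)$ takes at $(x_0^i,x_0^j)$ the value

$$m_n\Big(\frac{ij}{n-1}-h-1\Big)\qquad\text{if }n=h+i+j\text{ is even}.\tag{16}$$

The value is $0$ if $n$ is odd and $\kappa=2$.

**Example 4.1** (Proof of Theorem 2.5(a)) Let $\kappa=1$ and $V=\{u=z_1s+z_2(s-s^3):z\in\mathbb R^2\}$. By (16), the values of $\Omega_a(u\circ x_0)/\pi$ for $a=1,s^2,s^4$ are

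$$\tfrac14z_2^2,\qquad -z_1^2-\tfrac12z_1z_2+\tfrac1{32}z_2^2,\qquad-\tfrac32z_1^2-\tfrac12z_1z_2+\tfrac1{64}z_2^2.$$

The positive polynomials $a_1=12s^4-14s^2+5$ and $a_2=4s^4-2s^2+4$ therefore give the forms

$$z_2^2+z_1z_2-4z_1^2\qquad\text{and}\qquad z_2^2-z_1z_2-4z_1^2.$$

Choose $g_1,g_2$ so that $W=\{3z_2\ge5|z_1|\}$. On $W$, the larger of the two forms is at least $\frac49z_1^2$, and it equals $z_2^2$ when $z_1=0$. Thus (10) holds, and $x_0$ solves problem (14).

For any convex combination of the two forms, the values at the points $(3,5)$ and $(-3,5)$ of $W$ add up to $-22$. By (15), no multiplier has a nonnegative second variation on $\mathcal C$. With Theorem 2.4(b), we get $\nu(x_0)=2$. □

**Example 4.2** (Proof of Theorem 2.5(b)) Let $\kappa=2$, $k=r\ge3$, $l=0$ and $W=V=\{u=z_1s+z_2s^2:z\in\mathbb R^2\}$. The values of $\Omega_a(u\circ x_0)/(2\pi)$ for $a=1,s,s^2,s^4$ are

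$$\tfrac18z_2^2,\qquad-z_1z_2,\qquad-z_1^2-\tfrac{11}{16}z_2^2,\qquad-\tfrac32z_1^2-\tfrac{155}{128}z_2^2.$$

The first three span all quadratic forms on $\mathbb R^2$. The positive polynomial

$$a_*(s)=16s^4-24s^2+23=(4s^2-3)^2+14$$

gives the zero form.

Write $z=|z|(\cos\vartheta,\sin\vartheta)$ and fix $\psi$ with $\pi/r<\psi<\pi/(r-1)$. For $\alpha=1,\dots,r$, choose a polynomial $d_\alpha$ of degree at most two such that

$$\Omega_{d_\alpha}(u\circ x_0)=|z|^2\{\cos(2\vartheta-2\pi\alpha/r)-\cos\psi\}.$$

Put $a_\alpha=a_*+\epsilon d_\alpha$, with $\epsilon>0$ so small that every $a_\alpha$ is positive on $\mathbb R$. Each angle lies within $\pi/r$ of some $2\pi\alpha/r$, so (10) holds and $x_0$ solves problem (14).

By (15), for each multiplier with $\lambda_0=1$, there are $\varrho\in[0,1]$ and an angle $\chi$ such that

$$\tfrac12J''_\lambda(x_0;u\circ x_0)=\epsilon|z|^2\{\varrho\cos(2\vartheta-\chi)-\cos\psi\}.$$

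Since $\cos\psi>0$, for $z\ne0$ this is nonnegative only when $2\vartheta$ lies in a circular arc of length $2\psi<2\pi/(r-1)$. Fewer than $r$ such arcs cannot cover the circle. All the variations $u\circ x_0$ lie in $\mathcal N$. Hence every multiplier fails on $\mathcal N$, and $\nu(x_0)\ge r$.

Conversely, by Theorem 2.3(b), each $y\in\mathcal C$ satisfies $J''_\lambda(x_0;y)\ge0$ for some multiplier. It then does so for one of the $r$ vertices of the simplex in (15). Thus $\nu(x_0)=r$. □

Both restrictions on the class of problems are needed in Theorem 2.4. Replace the integrands of Example 4.2 by $L_\gamma(x-2t,\dot x-2)$, and shift the endpoints accordingly. The strictly increasing arc $2t+\sin t$ then solves a nonautonomous problem with $\kappa=0$ and $\nu=r$. Similarly, the integrands $L_\gamma(x^1-x^2,\dot x^1-\dot x^2)$ give an autonomous problem with two unknown functions. Its solution $(2t+\sin t,2t)$ has strictly increasing components and $\nu=r$.

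As for applications, the arc $\cos t-\sin t$ on $[0,\pi/2]$ studied in [1, Example 4.1] is transversal with $\kappa=0$. Whenever this arc solves a problem (P), some multiplier has a nonnegative second variation on all of $Y$, whatever the constraints. A transversal solution which is strictly convex or strictly concave, such as a hanging rope, has $\kappa\le1$ and at most one turning point. By Theorem 2.4, one multiplier then serves on $\mathcal N$ and two serve on $\mathcal C$, however many autonomous constraints are imposed.

## 5 Conclusions

For transversal global solutions of scalar autonomous problems, we have determined what remains of the theorem of [1] when normality relative to $S_1$ is weakened to normality relative to $S$. In the worst case, the number of multipliers needed is one, two or unbounded, according as the solution has zero, one or two turning levels. The upper bounds hold, in Fritz John form, with no normality at all.

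Theorem 2.2 covers every solution. The second-order results do not cover solutions which attain an extreme value at an endpoint with zero slope. The proofs also use global optimality, since the arcs produced by Lemma 3.1 need not be close to the given one.
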